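# The Age of Incorrect Information: a Short Proof of Threshold Optimality Through Tail Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the minimization of the average Age of Incorrect Information (**AoII**) under an update rate constraint, in the two-state Markov mismatch model of Maatouk, Assaad, and Ephremides. They showed that a randomized threshold policy is optimal, provided that transmitting makes recovery more likely and that the penalty is non-decreasing and satisfies a summability condition. We give a short proof under the same assumptions. It consists of two balance equations for the tail probabilities of the age and one induction. It uses no Bellman equation, Lagrange multiplier, or theorem on constrained Markov decision processes, and it treats bounded and unbounded penalties together. It also shows that one policy, given in closed form, is optimal for all such penalties at once. We then deduce their explicit optimal threshold when transmissions are priced instead of constrained. Two boundary cases of the original formulas are corrected along the way.

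## I. Introduction

A remote monitoring system must keep a receiver well informed while transmitting sparingly. The Age of Information (**AoI**) measures its performance by the time elapsed since the latest delivered update was generated [1]. The Age of Incorrect Information (**AoII**) instead counts how long the receiver's estimate has been wrong [2]. Applications differ in how much a lasting error harms them, so this duration is passed through a non-decreasing penalty function $f(\cdot)$.

Maatouk, Assaad, and Ephremides [3] proved that, under an update rate constraint, the average penalty is minimized by randomizing between two consecutive thresholds. Their proof relaxes the constraint with a Lagrange multiplier, obtains a threshold structure by relative value iteration, and solves the Bellman equation. To return to the constrained problem, it verifies the five assumptions of a theorem of Sennott [4] when $f(\cdot)$ is unbounded. When $f(\cdot)$ is bounded, it truncates the state space and applies a theorem of Beutler and Ross [5].

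The Lagrangian route is also taken for the linear AoII [2], for the AoI [6], and for richer source models [7], [8]. For a related AoI problem with priced transmissions, Niño-Mora [9] uses a general verification theorem based on partial conservation laws. Salimnejad et al. [10] obtain closed-form parameters for the linear AoII of a symmetric source, optimizing within the class of randomized threshold policies. In these closed forms, as in [2] and [6], the two thresholds are fixed by the update budget. This raises a question: can optimality among all causal policies be read directly from the budget, without solving a dynamic program?

We show that it can. Our contributions are the following:

- We prove the optimality of the randomized threshold policy [3, Theorem 2], under the assumptions of [3], by comparing tail probabilities. The only outside results used are the renewal-reward theorem and Fatou's lemma.
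- We show that this policy minimizes the long-run frequency with which the age exceeds each level. It is therefore optimal for all admissible penalties simultaneously, and bounded penalties need no truncation.
- We deduce the explicit optimal threshold of the Lagrangian problem [3, Theorem 1] and recover the description of the constrained optimum by a multiplier. The formulas of [3] need correction when they return the threshold $0$ and when thresholds tie (Remark 2).

Several ingredients are classical. Balance equations for state-action frequencies underlie the linear programming approach to Markov decision processes [11], [12]. Bedewy, Sun, and Shroff [13] used stochastic ordering to handle all non-decreasing age penalties at once in queues. Comparing the costs of consecutive thresholds, as we do for the Lagrangian problem, is familiar from [2] and from Whittle index computations [9], [14]. The step that we have not found in earlier work is the tail comparison of Proposition 2.

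Section II explains the idea, and Section III fixes the model. Section IV states the results, Section V applies them to the error metric, and Section VI concludes. Appendices A–D contain the whole proof for the constrained problem. Appendices E and F treat the Lagrangian formulas.

## II. Why Tail Probabilities?

For a random variable $S$ with values in $\mathbb N=\{0,1,\dots\}$ and a non-decreasing $f(\cdot)$,

$$
\mathbb E f(S)=f(0)+\sum_{k\ge1}\big(f(k)-f(k-1)\big)\Pr(S\ge k).\tag{1}
$$

All the weights are non-negative. A policy that minimizes every tail probability of the age therefore minimizes every average penalty.

Such a policy exists here for a simple reason. The tail at level $k+1$ is reduced by the transmissions made while the age is at least $k$. Their frequency has two upper bounds: the update budget, and the fraction of time that the age is at least $k$. A threshold policy that spends the whole budget attains one of these bounds at every level. It attains the first below the threshold, and the second from the threshold onward. Proposition 2 turns this observation into an induction on $k$.

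## III. Model and Formulation

### A. System Model

We use the slotted transmitter-receiver model of [3]. In each slot, the receiver's estimate is either correct or incorrect. A correct estimate stays correct with probability $\alpha$, whatever the transmitter does. An incorrect estimate stays incorrect with probability $\beta$ if the transmitter is idle, and with probability $a$ if it transmits. In [3], $a=(1-p_s)\beta+p_s(1-\beta)$, where $p_s$ is the channel's success probability. We will not need this expression.

### B. System Dynamics

Let $S_t\in\mathbb N$ be the duration of the current error, with $S_t=0$ when the estimate is correct. Let $\psi_t\in\{0,1\}$ indicate a transmission in slot $t$, and put $\gamma=\beta-a$. The next state is either $S_t+1$ or $0$, and

$$
\Pr(S_{t+1}=S_t+1\mid\text{history},\psi_t)=
\begin{cases}1-\alpha,& S_t=0,\\ \beta-\gamma\psi_t,& S_t\ge1.\end{cases}\tag{2}
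$$

The penalty in slot $t$ is $f(S_t)$, where $f:\mathbb N\to[0,\infty)$ is non-decreasing. Throughout the paper we assume

$$
0\le\alpha<1,\qquad 0\le a<\beta\le1,\qquad \sum_{k\ge0}f(k)a^k<\infty,\tag{3}
$$

with $0^0=1$. These are the assumptions of [3], where $\alpha<1$ is implicit in the formulas. The initial state $S_0$ is fixed and arbitrary.

### C. Problem Formulation

Let $\Pi$ be the set of all causal policies, which may be randomized and history-dependent. Define

$$
J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi f(S_t),\qquad
C_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi\psi_t .
$$

For a budget $\delta\in(0,1]$, the constrained problem is

$$
\underset{\pi\in\Pi}{\text{minimize}}\ \ J_\pi\qquad\text{subject to}\quad C_\pi\le\delta.\tag{4}
$$

For a price $\lambda\ge0$, the Lagrangian problem is

$$
\underset{\pi\in\Pi}{\text{minimize}}\ \ h(\lambda,\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi\big[f(S_t)+\lambda\psi_t\big].\tag{5}
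$$

## IV. Problem Optimization

### A. Threshold Policies

For $n\in\mathbb N\cup\{\infty\}$, let $\pi_n$ be the policy that transmits exactly when $S_t\ge n$. Write $J_n$ and $C_n$ for its average penalty and update rate. In particular, $C_0=1$ and $C_\infty=0$. For $1\le n<\infty$, set

$$
w_n(k)=\begin{cases}\dfrac1{1-\alpha},&k=0,\\[4pt] \beta^{k-1},&1\le k\le n,\\ \beta^{n-1}a^{k-n},&k>n,\end{cases}
\qquad Z_n=\sum_{k\ge0}w_n(k),\qquad \sigma_n=\frac{w_n}{Z_n}.\tag{6}
$$

Set also $\sigma_0=\sigma_1$.

**Proposition 1** (Averages of a Threshold Policy). *Let $n\in\mathbb N$, and let $g:\mathbb N\to[0,\infty)$ satisfy $\sum_k g(k)a^k<\infty$. Under $\pi_n$,*

$$
\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\, g(S_t)=\sum_{k\ge0}g(k)\sigma_n(k).
$$

*For $n\ge1$, the update rate is $C_n=\dfrac{\beta^{n-1}}{(1-a)Z_n}$. The sequence $(C_n)_{n\ge0}$ decreases strictly to $0$, and $C_1=\vartheta\triangleq\dfrac{1-\alpha}{2-\alpha-a}$.*

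*Proof:* See Appendix A. ∎

We can therefore define

$$
m=\min\{n\ge1:C_n\le\delta\},\qquad \mu=\frac{\delta-C_m}{C_{m-1}-C_m}\in[0,1].\tag{7}
$$

The **randomized threshold policy** $\pi^\delta$ tosses one coin at time $0$. It then follows $\pi_{m-1}$ with probability $\mu$ and $\pi_m$ with probability $1-\mu$. Its update rate is $\delta$, and $J_{\pi^\delta}=\mu J_{m-1}+(1-\mu)J_m$. Its definition does not involve $f(\cdot)$.

### B. Structural Results

Time averages need not converge under an arbitrary policy, so we pass to subsequences. We call $(x_k,u_k)_{k\ge0}$ a *limit point* of a policy if, along one sequence of horizons $T_j\to\infty$ and for every $k$,

$$
x_k=\lim_{j}\frac1{T_j}\sum_{t<T_j}\Pr(S_t\ge k),\qquad
u_k=\lim_{j}\frac1{T_j}\sum_{t<T_j}\Pr(S_t\ge k,\ \psi_t=1).
$$

By diagonal extraction, every sequence of horizons has a subsequence that yields a limit point. The number $u_0$ is the update rate along that subsequence.

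**Lemma 1** (Tail Balance). *Every limit point of every causal policy satisfies, for all $k\ge1$,*

$$
(2-\alpha-\beta)x_1+\gamma u_1=1-\alpha,\qquad x_{k+1}=\beta x_k-\gamma u_k,\qquad u_k\le\min\{u_0,x_k\}.\tag{8}
$$

*Proof:* See Appendix B. ∎

By Proposition 1, the policy $\pi^\delta$ has a single limit point $(x^*,u^*)$. Here $u_0^*=\delta$, and the $x_k^*$ are the tail probabilities of the distribution $\mu\sigma_{m-1}+(1-\mu)\sigma_m$. The next proposition is the central step.

**Proposition 2** (Tail Comparison). *Let $(x,u)$ be a limit point of a causal policy $\pi$ along horizons $T_j$, and suppose that $u_0\le\delta$. Then $x_k\ge x_k^*$ for all $k\ge1$, and*

$$
\liminf_{j\to\infty}\frac1{T_j}\sum_{t<T_j}\mathbb E^\pi f(S_t)\ \ge\ J_{\pi^\delta}.\tag{9}
$$

*Proof:* See Appendix C. ∎

### C. Optimal Policy

**Theorem 1** (Optimal Policy Under a Rate Constraint). *Let $f(\cdot)$ be non-decreasing, bounded or not, and assume (3). For every $\delta\in(0,1]$ and every initial state:*

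- *The randomized threshold policy $\pi^\delta$ solves (4).*
- *If $\delta\ge\vartheta$, then $\pi_1$, which transmits whenever $S_t\ne0$, also solves (4).*
- *If $f(\cdot)$ is constant from some $N\ge1$ onward and $\delta\le C_N$, then following $\pi_N$ with probability $\delta/C_N$, and otherwise never transmitting, also solves (4).*

*Proof:* See Appendix D. ∎

### D. The Lagrangian Problem

Theorem 1 needs no multiplier, but the same comparison also solves (5). For $n\ge1$, let $F_n=\sum_{j\ge0}a^jf(n+j)$, which is finite and non-decreasing in $n$. By Proposition 1, the cost $\theta_n=J_n+\lambda C_n$ of $\pi_n$ in (5) is

$$
\theta_n=\frac1{Z_n}\Big(\frac{f(0)}{1-\alpha}+\sum_{k=1}^{n-1}f(k)\beta^{k-1}+\beta^{n-1}F_n+\frac{\lambda\beta^{n-1}}{1-a}\Big).
$$

Following [3], and with $\inf\emptyset=\infty$, define

$$
H(n)=F_n-\frac{\theta_n}{1-a}-\frac{\lambda(1-\beta)}{(1-a)\gamma},\qquad
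n^*_\lambda=\inf\{n\ge1:H(n)>0\}-1.\tag{10}
$$

**Theorem 2** (Optimal Policy Under a Transmission Price). *Let $f(\cdot)$ be non-decreasing and assume (3). For every $\lambda\ge0$ and every initial state, the policy with threshold $\max\{1,n^*_\lambda\}$ solves (5). Moreover:*

- *If $f(\cdot)$ is unbounded, then $n_\lambda^*$ is finite.*
- *If $f(\cdot)$ is constant from some $N\ge1$ onward, then $n^*_\lambda\le N-1$ when $\lambda(1-\beta)<\gamma\,(f(N)-\theta_N)$. Otherwise $n^*_\lambda=\infty$, and it is optimal never to transmit.*

*Proof:* See Appendix E. ∎

In [3], the thresholds of the constrained optimum are written as $n^*_{\lambda^*}-1$ and $n^*_{\lambda^*}$, where $\lambda^*=\inf\{\lambda\ge0:C_{n^*_\lambda}\le\delta\}$. We now match this description with (7). For $\delta=1$, both $\pi^\delta$ and the algorithm of [3] for unbounded penalties transmit in every slot, so we take $\delta<1$.

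**Proposition 3** (The Optimal Multiplier). *Let $\delta<1$. Then $\lambda^*$ is the unique value of $\lambda$ at which $H(m)=0$. Furthermore, $n^*_{\lambda^*}\ge m$, with equality if and only if $F_{m+1}>F_m$.*

*Proof:* See Appendix F. ∎

The condition $F_{m+1}>F_m$ fails only if $f(\cdot)$ is constant from $m$ onward, or if $a=0$ and $f(m+1)=f(m)$.

**Remark 1** (Truncation). For bounded penalties, [3] works with the chain $\min\{S_t,N\}$, where $N=S_{\text{thresh}}$. This amounts to taking $f(\cdot)$ constant from $N$ onward. The quantities $H'(n)$ and $\theta'_n$ of [3] are then $H(n)$ and $\theta_n$, once their exponent $S_{\text{thresh}}-S$ is read as $S_{\text{thresh}}-n$. The threshold $S_{\text{thresh}}+1$ of [3] stands for $\pi_\infty$.

**Remark 2** (Two Boundary Corrections). The results above give Theorems 1 and 2 of [3], except in two situations where the printed formulas fail.

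1. *Threshold zero.* If $f(1)>f(0)$ and $\lambda>0$ is small, then (10) gives $n^*_\lambda=0$. But $\pi_0$ costs $\lambda(1-\vartheta)>0$ more than $\pi_1$. This is why Theorem 2 has $\max\{1,n_\lambda^*\}$.
2. *Ties.* If $F_{m+1}=F_m$, then $n^*_{\lambda^*}>m$. When $n^*_{\lambda^*}$ is finite, both thresholds used in [3] have rate at most $C_m\le\delta$. The mixing weight of [3] then exceeds $1$, unless the mixture is just $\pi_m=\pi^\delta$. When $n^*_{\lambda^*}=\infty$ in the truncated model, [3] mixes $\pi_N$ and $\pi_\infty$ with weight $\delta/C_N$. This is a probability exactly when the last item of Theorem 1 applies.

Thus, whenever the formulas of [3, Theorem 2] define a policy, Theorem 1 shows that it is optimal. When they do not, $\pi^\delta$ is still optimal.

### E. Algorithm Implementation

No search over $\lambda$ is needed to compute $\pi^\delta$. Proposition 1 gives

$$
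\frac1{C_n}=1+(1-a)\Big(\frac{\beta^{1-n}}{1-\alpha}+\sum_{j=1}^{n-1}\beta^{-j}\Big),\qquad n\ge1.
$$

If $\delta\ge\vartheta$, then $m=1$. Otherwise, put $D=\frac{1-\delta}{\delta(1-a)}$. Solving $C_n\le\delta$ for $n$, as is done in [10] for the symmetric source, yields

$$
m=\begin{cases}
1+\left\lceil\log_{1/\beta}\dfrac{(1-\alpha)\big(1+(1-\beta)D\big)}{2-\alpha-\beta}\right\rceil,&\beta<1,\\[10pt]
1+\left\lceil D-\dfrac1{1-\alpha}\right\rceil,&\beta=1.
\end{cases}
$$

The weight $\mu$ then follows from (7).

## V. Comparison with the Error Framework

The average error corresponds to the penalty $f(S)=\mathbb 1\{S\ge1\}$, that is, to the first tail $x_1$. The observation of [3] that the AoII-optimal threshold policy is also error-optimal is thus the case $k=1$ of Proposition 2. By (8), the minimum error is

$$
x_1^*=\frac{1-\alpha-\gamma\min\{\delta,\vartheta\}}{2-\alpha-\beta}.
$$

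The same equations show why the converse fails. Let $\delta<C_2$, so that $m\ge3$ and $u^*_1=u^*_2=\delta$. Consider the policy that follows $\pi_1$ with probability $\delta/\vartheta$ and otherwise never transmits. It has $u_0=u_1=\delta$ and $u_2=a\delta$. By (8), $x_1=x_1^*$ and $x_2=x_2^*$, while $x_3=x_3^*+\gamma(1-a)\delta$. This policy is error-optimal, but it is not AoII-optimal when $f(3)>f(2)$.

## VI. Conclusion and Future Work

In the model of [3], the randomized threshold policy is optimal because it minimizes every long-run tail probability of the age among feasible policies. This follows from two balance equations, and the solution of the Lagrangian problem follows in turn. The argument relies on the recovery probabilities being the same in all error states. It would be interesting to know which models with several error types or with hybrid ARQ, such as those of [7] and [8], admit a similar comparison.

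## Appendix A: Proof of Proposition 1

We use the renewal-reward theorem in the following form [15, Ch. 3]. Suppose that a process with non-negative rewards consists of an initial segment followed by i.i.d. cycles, each of finite mean length and finite mean reward. Then the expected reward per slot converges to the mean cycle reward divided by the mean cycle length.

Let $n\ge1$, and start a new cycle at each visit to $0$. A cycle visits $0$ once. It visits each $k\ge1$ at most once, and does so with probability $(1-\alpha)w_n(k)$. Its mean length is therefore $(1-\alpha)Z_n$, and its mean reward is $(1-\alpha)\sum_kg(k)w_n(k)<\infty$.

The initial segment also visits each state at most once, and it visits $k\ge M=\max\{n,S_0\}$ with probability at most $a^{k-M}$. Its mean length and reward are thus finite, and the limit follows. The case $n=0$ reduces to $n=1$, since the action in state $0$ does not affect (2).

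Taking $g(k)=\mathbb 1\{k\ge n\}$ gives the formula for $C_n$, and in particular $C_1=\vartheta<1=C_0$. Since $a<\beta$, the sum $Z_n$ increases strictly with $n$, so $C_n$ decreases strictly. Finally, $Z_n\ge n\beta^{n-1}$ gives $C_n\to0$. ∎

## Appendix B: Proof of Lemma 1

By (2), for every $t$ and every $k\ge1$,

$$
\begin{aligned}
\Pr(S_{t+1}\ge1)&=(1-\alpha)\big(1-\Pr(S_t\ge1)\big)+\beta\Pr(S_t\ge1)-\gamma\Pr(S_t\ge1,\psi_t=1),\\
\Pr(S_{t+1}\ge k+1)&=\beta\Pr(S_t\ge k)-\gamma\Pr(S_t\ge k,\psi_t=1).
\end{aligned}
$$

Average over $t<T_j$ and let $j\to\infty$. Replacing $t+1$ by $t$ on the left changes each average by at most $1/T_j$, so we obtain the two equations in (8). The inequality holds because the event $\{S_t\ge k,\psi_t=1\}$ is contained in both $\{\psi_t=1\}$ and $\{S_t\ge k\}$. ∎

## Appendix C: Proof of Proposition 2

If $k<m$, every transmission of $\pi^\delta$ takes place in a state at least $k$, so $u_k^*=\delta$. If $k\ge m$, the policy transmits in every state at least $k$, so $u_k^*=x_k^*$. Together with the inequality in (8), this gives

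$$
u_k^*=\min\{\delta,x_k^*\},\qquad\text{whereas}\qquad u_k\le\min\{\delta,x_k\}.
$$

Define

$$
\begin{aligned}
A(x)&=(2-\alpha-\beta)x+\gamma\min\{\delta,x\},\\
B(x)&=\beta x-\gamma\min\{\delta,x\}=\max\{\beta x-\gamma\delta,\ ax\}.
\end{aligned}
$$

The function $A$ is strictly increasing, and $B$ is non-decreasing. Lemma 1, applied to both policies, gives

$$
A(x_1)\ge1-\alpha=A(x_1^*),\qquad x_{k+1}\ge B(x_k),\qquad x^*_{k+1}=B(x_k^*).
$$

The first relation yields $x_1\ge x_1^*$. If $x_k\ge x_k^*$, then $x_{k+1}\ge B(x_k)\ge B(x_k^*)=x_{k+1}^*$. Hence $x_k\ge x_k^*$ for all $k\ge1$.

By (1) and Fatou's lemma, the left side of (9) is at least

$$
f(0)+\sum_{k\ge1}\big(f(k)-f(k-1)\big)x_k\ \ge\ f(0)+\sum_{k\ge1}\big(f(k)-f(k-1)\big)x_k^*.
$$

By (1) again, the last expression is the mean of $f(\cdot)$ under $\mu\sigma_{m-1}+(1-\mu)\sigma_m$. This equals $J_{\pi^\delta}$ by Proposition 1. ∎

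## Appendix D: Proof of Theorem 1

The policy $\pi^\delta$ is feasible. Any limit point of a feasible policy $\pi$ has $u_0\le C_\pi\le\delta$, so (9) gives $J_\pi\ge J_{\pi^\delta}$. This proves the first item.

If $\delta\ge\vartheta$, then $\pi_1$ is feasible and $m=1$. Since $J_0=J_1$, we have $J_{\pi^\delta}=J_1$, which proves the second item.

For the third item, every limit point of the stated mixture has $u_k=\delta$ for $0\le k\le N$. By the inequality in (8), $u_k=\min\{\delta,x_k\}$ for $1\le k\le N$. The relations of Appendix C are then equalities at these levels, so $x_k=x_k^*$ for $k\le N$. Only these levels have non-zero weight in (1), so the mixture has average penalty $J_{\pi^\delta}$. ∎

## Appendix E: Proof of Theorem 2

Let $\theta^*=\inf_{n\ge1}\theta_n$. Note that $\theta_0\triangleq J_0+\lambda\ge\theta_1\ge\theta^*$.

**Step 1: no policy costs less than $\theta^*$.** Let $(x,u)$ be a limit point of $\pi\in\Pi$. For any $\delta\in(0,1]$ with $\delta\ge u_0$, inequality (9) gives

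$$
h(\lambda,\pi)\ge J_{\pi^\delta}+\lambda u_0=\mu\theta_{m-1}+(1-\mu)\theta_m-\lambda(\delta-u_0)\ge\theta^*-\lambda(\delta-u_0).
$$

Take $\delta=u_0$ if $u_0>0$, and let $\delta\downarrow0$ otherwise.

**Step 2: the best finite threshold.** For $n\ge1$ and any real $\theta$,

$$
Z_n(\theta_n-\theta)=\sum_{k\ge0}w_n(k)\big(f(k)-\theta\big)+\frac{\lambda\beta^{n-1}}{1-a}.
$$

Let $n\ge2$. By (6), the difference $w_n(k)-w_{n-1}(k)$ is $0$ for $k<n$ and $\gamma\beta^{n-2}a^{k-n}$ for $k\ge n$. Hence

$$
Z_n(\theta_n-\theta)-Z_{n-1}(\theta_{n-1}-\theta)=\gamma\beta^{n-2}\Big(F_n-\frac{\theta}{1-a}-\frac{\lambda(1-\beta)}{(1-a)\gamma}\Big).
$$

Substituting $\theta=\theta_n$ and then $\theta=\theta_{n-1}$, we find that the three numbers

$$
\theta_n-\theta_{n-1},\qquad H(n),\qquad H(n-1)+F_n-F_{n-1}\tag{11}
$$

are positive multiples of one another. Since $F_n\ge F_{n-1}$, once $H$ is positive it stays positive. Therefore $(\theta_n)_{n\ge1}$ is non-increasing up to the index $\max\{1,n_\lambda^*\}$ and increasing afterward. If $n^*_\lambda$ is finite, this threshold attains $\theta^*$, and it is optimal by Step 1.

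**Step 3: the case $n^*_\lambda=\infty$.** Now $H(n)\le0$ for all $n$, and $\theta_n\downarrow\theta^*$. By (10),

$$
f(n)\le F_n\le\frac{\theta_1}{1-a}+\frac{\lambda(1-\beta)}{(1-a)\gamma}.
$$

Thus $f(\cdot)$ is bounded, which proves the first item of the theorem. Since $C_n\to0$, we also have $J_n\to\theta^*$. There are two cases:

- If $\beta<1$, the weights $w_n$ increase to a summable limit $w_\infty$. The renewal argument of Appendix A applies to $\pi_\infty$ with these weights and the bounded reward $f(\cdot)$. Hence $J_\infty=\lim_nJ_n$.
- If $\beta=1$, then $Z_n\ge n$, so $\sigma_n(k)\to0$ for every fixed $k$. Hence $\lim_nJ_n=\sup f\ge J_\infty$.

In both cases $h(\lambda,\pi_\infty)=J_\infty\le\theta^*$, so $\pi_\infty$ is optimal by Step 1.

Finally, suppose that $f(\cdot)$ is constant from $N$ onward. Then $F_n=f(N)/(1-a)$ for $n\ge N$, and by (11) all the $H(n)$ with $n\ge N$ have the same sign. Thus $n^*_\lambda\le N-1$ if $H(N)>0$, and $n^*_\lambda=\infty$ otherwise. By (10), the inequality $H(N)>0$ reads $\lambda(1-\beta)<\gamma(f(N)-\theta_N)$. ∎

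## Appendix F: Proof of Proposition 3

Since $\delta<1=C_0$, we have $C_{n^*_\lambda}\le\delta$ if and only if $n_\lambda^*\ge m$. By (10) and (11), this holds if and only if $H(m)\le0$. As a function of $\lambda$, $H(m)$ is affine and strictly decreasing, because $\theta_m=J_m+\lambda C_m$ with $C_m>0$.

At $\lambda=0$, the number $\theta_1$ is a weighted average of $f(0)$ and $(1-a)F_1$, and $(1-a)F_1\ge f(0)$. Hence $H(1)\ge0$ at $\lambda=0$, and (11) gives $H(m)\ge0$ there. The unique root of $H(m)$ is therefore non-negative and equals $\lambda^*$.

At $\lambda=\lambda^*$ we have $H(m)=0$, so $n^*_{\lambda^*}\ge m$, with equality if and only if $H(m+1)>0$. By (11), $H(m+1)$ has the sign of $F_{m+1}-F_m$. ∎
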